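# Classical simulation of noiseless scrambling reservoirs on tree-like graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A chaotic quantum reservoir can avoid exponential concentration by evolving for only a short time between inputs. We show that, for a robust class of sparse reservoirs, this does not make it hard to simulate. The class is defined by one operator inequality, which says that the growth of operator size accelerates. We consider bounded-degree interactions, a maximally mixed initial state, and a bounded set of accessible sites that may be driven by arbitrary channels. For every fixed evolution time per step, the output after $t$ steps can then be computed to error $\varepsilon$ in classical time $\mathrm{poly}(t/\varepsilon)$, in the limit of large reservoir size. Only sites within distance $O(\log(t/\varepsilon))$ of the input are needed. At finite size $n$, our error bound covers $t\le c\log n$ on random regular graphs, and all $t$ if distant sites are weakly depolarized. We verify the inequality on locally tree-like graphs for the sparse Sachdev–Ye–Kitaev model with couplings $\pm1$ and degree at least 16, and for kicked Ising models above an explicit degree. It is stable under all sufficiently small local perturbations. The proof needs no averaging over the dynamics and does not assume fading memory.

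## I. Introduction

Quantum reservoir processing (QRP) feeds a time series into a few qubits of a fixed many-body system and trains a linear readout on measured expectation values [2]. Its promise rests on the hidden qubits, whose dynamics should be both useful and hard to reproduce classically.

Xiong et al. [1] showed that reservoirs drawn from high-order unitary designs have exponentially concentrated outputs. Their numerics for Ising, kicked Ising and Sachdev–Ye–Kitaev (SYK) reservoirs show similar concentration in chaotic phases. They also show that it is removed by shortening the evolution time $\Delta t$ between inputs. This raises the question, left open there and in the spirit of Ref. [3], of whether a weakly concentrating reservoir can also escape classical simulation.

Existing simulation theorems do not settle this. Guarantees for Pauli propagation use noise [4] or independently random layers [5], whereas a reservoir repeats one unitary. Cluster expansions apply to any bounded-degree Hamiltonian, but their cost is doubly exponential in the total evolution time [6]. Truncating large operators is expected to work in chaotic systems, on numerical and heuristic grounds [7, 8], and certain fine-tuned circuits on trees are solvable [9]. For reservoirs, exponential forgetting has been derived under a decorrelation approximation [10] and proved under depolarizing noise [11].

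The inputs add a further difficulty. Resets continually remove entropy, and local control can preserve information indefinitely. Indeed, controlling two qubits of a suitable spin chain allows efficient universal quantum computation [12]. A simulation theorem for reservoirs must therefore control a system driven far from equilibrium.

In this work we prove such a theorem for reservoirs that we call *hyperbolic*. We also show that sparse versions of two of the models in Ref. [1] are hyperbolic. Table I summarizes the results.

| Setting | Result |
|---|---|
| Hyperbolic, any fixed $\Delta t$ | Simulation in time $\mathrm{poly}(t/\varepsilon)$ (Theorem 1) |
| Strictly hyperbolic, large $\Delta t$ | Output of size $e^{-\Omega(\Delta t)}$ and fading memory (Theorem 2) |
| Sparse SYK, tree-like | Hyperbolic for couplings $\pm1$ and degree $\ge16$ (Theorem 3) |
| Kicked Ising, tree-like | Hyperbolic above an explicit degree (Theorem 4) |

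**Table I. Summary of results.** The first two rows hold up to an explicit finite-size error.

## II. Preliminaries

### A. Framework of QRP

The sites form a finite connected graph $V$ of degree at most $m$. They are either all qubits or all Majorana modes $\chi_v$, with $\chi_v^2=1$. The *interface* $I$ is a connected set of at most $m$ sites that contains the input and readout sites. The graph only serves to define locality, so edges may be added to connect $I$.

Step $k$ has two parts, which we write in the Heisenberg picture.

1. **Data injection.** An arbitrary channel $\mathcal R_k$ acts on $I$. Replacing the accessible qubits by an input state, as in Ref. [1], is one example.
2. **Reservoir evolution.** A fixed map $\mathcal U$ acts. It solves $dA/ds=i\mathcal L(s)A$ over $0\le s\le\Delta t$, where $\mathcal L(s)=[H(s),\cdot\,]$. The Hamiltonian is piecewise constant, with at most $m(1+\Delta t)$ pieces.

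Let $\tau$ be the normalized trace. For a maximally mixed initial state and an observable $O$ on $I$ with $\|O\|_\infty\le1$, the output is

$$\langle O\rangle_t=\tau(\mathcal R_1\mathcal U\cdots\mathcal R_t\mathcal U\,O).\tag{1}$$

For fermions, we take Hamiltonian terms, Kraus operators and $O$ to be even. This still covers a Jordan–Wigner input qubit in an arbitrary state. Add one idle mode $\chi_0$ to $I$ and substitute $\chi_v\mapsto i\chi_0\chi_v$. The substitution makes every operator even and leaves $H$ unchanged.

### B. Operator size

Operators form a Hilbert space with $\langle A,B\rangle=\tau(A^\dagger B)$. Unlabelled norms refer to this space. Pauli strings, or Majorana monomials, form an orthonormal basis, and $\mathbb 1$ denotes the empty string.

Let $n_v$ project onto strings that are nontrivial at $v$. Put
$$N_S=\sum_{v\in S}n_v,\qquad N=N_V,\qquad \Pi_S=\prod_{v\in S}(1-n_v).$$
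We call $N$ the *size*.

For fermions the operator space is a Fock space with $n_v=c_v^\dagger c_v$. Left and right multiplication by $\chi_v$ are $c_v^\dagger+c_v$ and $(c_v^\dagger-c_v)(-1)^N$. A superoperator is *supported on $S$* if it acts only on the tensor factors in $S$. For fermions, this means that it is an even polynomial in $c_v,c_v^\dagger$ with $v\in S$. Superoperators with disjoint supports commute.

A *local sum* is a superoperator $Y=\sum_SY_S$, where each $S$ is connected, $Y_S$ is supported on $S$, and $Y_S\Pi_S=\Pi_SY_S=0$. Its *strength* is $\max_v\sum_{S\ni v}\|Y_S\|$. Since $1-\Pi_S\le N_S$, a local sum of strength $J$ satisfies

$$|\langle\phi,Y\phi\rangle|\le J\langle\phi,N\phi\rangle .\tag{2}$$

We call it *$m$-bounded* if its strength and all its set sizes are at most $m$.

### C. Hyperbolic reservoirs

**Definition 1.** A reservoir is *hyperbolic with constant $m$ outside $F\subseteq V$* if there is a Hermitian, continuous, piecewise smooth family $G(s)$ with $G(\Delta t)=G(0)$, such that $\mathcal L$, $G$ and $\partial_sG$ are $m$-bounded local sums and

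$$\dot G:=\partial_sG+i[G,\mathcal L]\ \ge\ N-mN_F-mN_I .\tag{3}$$

It is *strictly hyperbolic* if, in addition, the last term can be dropped (on even strings, for fermions). We write $R=\operatorname{dist}(I,F)$.

For constant $H$, a natural choice is $G\propto i[N,\mathcal L]$. Then (3) says that the second time derivative of the mean size is at least a constant times the mean size, apart from contributions on $F$ and $I$. No finite system can sustain such growth everywhere, and $F$ is the region where it may stop.

## III. Results

### A. Classical simulation at every evolution time

**Theorem 1 (Classical surrogate).** Fix $m$ and $\Delta t>0$. There are a constant $C$ and a deterministic algorithm with the following property. For every reservoir that is hyperbolic with constant $m$, all inputs, all $t\ge2$ and all $0<\varepsilon<1/2$, the algorithm uses at most $(t/\varepsilon)^C$ arithmetic operations and returns $\hat y$ with

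$$|\hat y-\langle O\rangle_t|\le\varepsilon+e^{Ct-R}.\tag{4}$$

It reads $H$, $G(0)$ and $F$ only within distance $C\log(t/\varepsilon)$ of $I$. If the sites of $F$ are depolarized at a certain small rate depending only on $m$, the term $e^{Ct-R}$ is absent.

The proof, in Appendices A and B, has three main steps.

1. Conjugation by $e^{-\theta G}$ turns the unitary evolution into one that damps each operator at a rate proportional to its size.
2. The inputs could still cause exponential growth in this frame, through operators of bounded size. Hypercontractivity limits that growth to a polynomial.
3. An excitation far from the interface decays exponentially, which beats the polynomial. The dynamics in this frame is therefore confined to connected clusters of logarithmic size.

The first step adapts positive commutators and escape functions [13, 14]. The third uses a Fock-space partition from scattering theory [15] and a Lasota–Yorke inequality [16].

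*Practical consequences.* For constant $H$, small $\Delta t$ and a readout on the input qubits, the output differs from its value in the latest input state by $O(\Delta t)$. Such a reservoir does not concentrate, yet Theorem 1 simulates it. The interface may also contain a perfect memory or a bounded feedback controller, so the theorem covers reservoirs that never forget.

The surrogate is a linear recurrent model of dimension $\mathrm{poly}(t/\varepsilon)$. On a tree, the light cone contains $e^{\Theta(t)}$ hidden sites, and the surrogate uses only polynomially many of them. For qubits, (4) also holds in root mean square when the initial state is a known product of independent Haar-random states (Appendix B.5).

### B. Concentration and memory at long evolution times

**Theorem 2.** There are $C_1,\gamma>0$, depending only on $m$, for which the following holds. Consider a strictly hyperbolic reservoir with $\lambda:=C_1e^{-\gamma\Delta t}\le1/2$, and let $O$ be traceless. For all inputs,

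$$|\langle O\rangle_t|\le2C_1\lambda+e^{Ct-R}.$$

Two input sequences that agree in their last $k$ steps give outputs that differ by at most $4C_1\lambda^{k+1}+2e^{Ct-R}$.

These bounds hold for each reservoir and each input sequence. The memory indicators of Ref. [1] are averages over both.

### C. Physical reservoir dynamics

We first consider the sparse SYK model [19], whose dense version is a standard setting for operator growth [20]:

$$H=\frac12\sum_aJ_a\,\chi_{a_1}\chi_{a_2}\chi_{a_3}\chi_{a_4},\qquad -1\le J_a\le1 .\tag{5}$$

Each mode occurs in at most $z$ terms, and two modes are adjacent if they share a term. A set of terms is *acyclic* if its mode–term incidence graph is a forest.

**Theorem 3 (Sparse SYK).** Suppose that the terms meeting $\Omega\subseteq V$ are acyclic and that, for some $\delta>0$,

$$\sum_{a\ni v}J_a^2\ \ge\ 5+\big(1+\sqrt{z/3}\big)^2+\delta\qquad\text{for all }v\in\Omega.\tag{6}$$

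Then, for every $\Delta t$, the reservoir is strictly hyperbolic outside $F=\{v:\operatorname{dist}(v,V\setminus\Omega)\le1\}$. The constant depends only on $z$, $\delta$ and $|I|$. Condition (6) holds for $z$-regular models with $J_a=\pm1$ and $z\ge16$.

Next consider a graph of maximum degree $z$. Each reservoir step consists of a fixed sequence of unit-time kicks

$$e^{-i\sum_vb_vX_v}\,e^{-i\sum_{uv}J_{uv}Z_uZ_v-i\sum_vh_vZ_v}.\tag{7}$$

The angles lie in $[-\pi,\pi]$ and may differ between kicks.

**Theorem 4 (Kicked Ising).** Suppose that $\Omega$ induces a forest and that its sites have degree $z$. Suppose also that $|\cos2J_{uv}|\le1-\xi$ and $|\cos2b_v|\le1-\zeta$ throughout, where $\xi,\zeta>0$ and

$$\zeta\,\big(2+(z-2)\xi\big)>4.\tag{8}$$

Then, for arbitrary fields $h_v$, the reservoir is strictly hyperbolic outside $F=\{v:\operatorname{dist}(v,V\setminus\Omega)\le3\}$. The constant depends only on $z$, $\xi$, $\zeta$ and $|I|$.

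For the angles $J=0.7$ and $b=0.9$, which Ref. [1] uses on a ring, condition (8) holds when $z\ge6$.

**Proposition 1 (Stability).** Hyperbolicity, strict or not, survives any change of $H$ by terms on connected sets of at most $m$ sites, provided that the change in $\mathcal L$ has strength at most a certain $c(m)>0$. Hyperbolicity also survives the addition to $I$ of boundedly many idle sites and of arbitrary bounded interactions. The constant $m$ may increase, and in the second case $I$ is enlarged by its $m$-neighbourhood.

In a random regular graph or hypergraph on $n$ sites, the ball of radius $c\log n$ around a fixed bounded set is acyclic with probability tending to one. Taking this ball as $\Omega$ gives $R\ge c\log n-O(1)$. Reservoirs on random regular graphs were studied numerically in Ref. [21].

## IV. Discussion

For hyperbolic reservoirs, tuning the evolution time cannot avoid both concentration and polynomial-time classical simulation in the large-size limit. In the strictly hyperbolic case, long evolution suppresses the signal. Short evolution restores it, but only a polynomial-dimensional space of operators is then needed to reproduce the readout.

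The result has three main restrictions. First, for closed reservoirs we take the size to infinity before the number of steps, and we do not control times much longer than $\log n$ at finite $n$. Second, our examples are sparse and tree-like. We make no claim about Euclidean lattices, dense models, or reservoirs at the edge of chaos, where the question of Ref. [1] remains open. Third, the interface is bounded, and the exponent $C$ produced by the proof is far too large to be practical.

## Appendix A: The weighted frame

Constants $C,c>0$ may change from line to line. They depend only on $m$ and $\Delta t$. Those in Lemmas 1 and 2, and the parameters $\theta$ and $\gamma$, depend only on $m$.

### 1. Preliminaries

The *weighted strength* of a local sum is $\max_v\sum_{S\ni v}e^{2|S|}\|Y_S\|$. Let $P_M$ project onto $N\le M$. The commutator expansion below is standard; see, for example, Ref. [22].

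**Lemma 1.** There is $\theta_0>0$ such that the following hold for $|u|\le\theta_0$.

(i) Let $Y$ be a local sum of strength $J$ on sets of size at most $2m$. Then $e^{-uG}Ye^{uG}-Y$ is a local sum of weighted strength at most $CJ|u|$.

(ii) Let $Y$ be supported on $I$. Then $e^{-uG}Ye^{uG}=\sum_{S\supseteq I}Y_S$, with connected supports $S$ and $\sum_Se^{2|S|}\|Y_S\|\le C\|Y\|$.

(iii) For all $j,M\ge0$, we have $\|(uG)^jP_M\|/j!\le2^M4^{-j}$. In particular, $\|e^{uG}P_M\|\le2^{M+1}$.

*Proof.* The commutator of two overlapping terms of local sums is supported on the union of their sets. It is annihilated on both sides by the corresponding $\Pi$. Hence $\mathrm{ad}_G^kY$ is a local sum on sets of size at most $(k+2)m$.

Its strength $J_k$ satisfies $J_{k+1}\le2m^2(k+3)J_k$, so
$$J_k/k!\le J(2m^2)^k\binom{k+2}{2}.$$
Multiplying by $|u|^ke^{2m(k+2)}$ and summing over $k\ge1$ proves (i).

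For (ii), each further commutator multiplies the sum of the norms of the terms by at most $2m^2(k+1)$. The same summation applies.

For (iii), $G$ changes the size by at most $m$, so (2) gives $\|GP_M\|\le m(M+m)$. Therefore
$$\|G^jP_M\|/j!\le m^{2j}\binom{M+j}{j}\le2^M(2m^2)^j.$$
It suffices to take $\theta_0\le1/(8m^2)$. ∎

Define the *span* $X$ of a string as the smallest size of a connected set containing both its support and $I$. We regard $X$ as a diagonal superoperator. Then $X\ge N$. There are at most $C^L$ strings of span at most $L$, by the usual count of connected sets in a bounded-degree graph.

**Lemma 2.** Let $W$ be $N$ or $X$, and let $\mu\in\mathbb C$ with $|\mu|\le1$. If $Y$ is a local sum of weighted strength $J$, then

$$|\langle\phi,(e^{\mu W}Ye^{-\mu W}-Y)\phi\rangle|\le|\mu|J\langle\phi,N\phi\rangle .$$

If $Y$ is an expansion as in Lemma 1(ii), then $\|e^{\mu W}Ye^{-\mu W}\|\le\sum_Se^{2|S|}\|Y_S\|$.

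*Proof.* A term $Y_S$ connects only strings that agree outside $S$. Either both strings meet $S$, or $S\supseteq I$. In both cases their values of $W$ differ by at most $|S|$.

Each row and column of $Y_S$ has at most $4^{|S|}$ nonzero entries, and hence absolute sum at most $2^{|S|}\|Y_S\|$. Also, $|e^{\mu k}-1|\le|\mu|e^{|k|}$.

For a local sum, it follows that the row and the column of $e^{\mu W}Ye^{-\mu W}-Y$ indexed by a string of size $k$ have absolute sums at most $|\mu|Jk$. The first claim follows from $2|\phi_P\phi_Q|\le|\phi_P|^2+|\phi_Q|^2$. The second is the Schur test. ∎

### 2. Scrambling as damping

Fix a small $\theta\le\theta_0$. Let $\tilde{\mathcal U}$ be generated by $i\mathcal L-\theta mN_F$, which adds depolarization at rate $\theta m$ on $F$. Each $1-n_v$ is a trace-preserving conditional expectation, so $\tilde{\mathcal U}$ is a unital channel. Let $\tilde y_t$ be (1) with $\tilde{\mathcal U}$ in place of $\mathcal U$.

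If $A(s)$ follows this evolution, then $\phi(s)=e^{-\theta G(s)}A(s)$ satisfies $\phi'=\Gamma\phi$, where

$$\Gamma=i\mathcal L-\int_0^\theta e^{-uG}\dot G\,e^{uG}\,du-\theta m\,e^{-\theta G}N_Fe^{\theta G}.$$

By Lemma 1, $\Gamma$ has bounded weighted strength and equals $i\mathcal L-\theta(\dot G+mN_F)$ up to a local sum of strength $C\theta^2$. Write $\operatorname{Re}\Gamma=(\Gamma+\Gamma^\dagger)/2$. For small enough $\theta$, (2) and (3) give

$$\operatorname{Re}\Gamma\le-\gamma N+\theta mN_I,\qquad\gamma=\theta/2.\tag{9}$$

From now on $G$ means $G(0)$. Let $\mathcal V=e^{-\theta G}\tilde{\mathcal U}e^{\theta G}$ be the propagator of $\Gamma$ over one step, and set

$$\mathcal S_k=e^{-\theta G}\mathcal R_ke^{\theta G},\qquad \mathcal T_k=\mathcal S_k\mathcal V,\qquad\phi_O=e^{-\theta G}O.$$

Since $G\mathbb 1=0$, we have $\tilde y_t=\langle\mathbb 1,\mathcal T_1\cdots\mathcal T_t\phi_O\rangle$.

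**Lemma 3.** There are $\mu_0,a>0$ such that, for all complex $\mu$ with $|\mu|\le\mu_0$,

$$\|e^{\mu X}\mathcal T_ke^{-\mu X}\|\le C,\qquad\|e^{\mu X}\phi_O\|\le C,\qquad\|\mathcal T_k(1-P_M)\|\le Ce^{-aM}.$$

*Proof.* By (9) and Lemma 2, $\operatorname{Re}(e^{\mu X}\Gamma e^{-\mu X})\le\theta m^2$ for small $\mu_0$. Lemmas 1(ii) and 2 bound the conjugate of $\mathcal S_k$. This proves the first bound.

The same two lemmas apply to left multiplication by $O$. Acting on $\mathbb 1$ gives the second bound.

For the third, put $\nu(s)=-a(1-s/\Delta t)$. The vector $e^{\nu(s)N}\phi(s)$ has a generator whose real part is at most
$$(a/\Delta t+Ca-\gamma)N+\theta m^2.$$
For small $a$, this gives $\|\mathcal Ve^{aN}\|\le C$. ∎

## Appendix B: Proofs of Theorems 1 and 2

### 1. Inputs cause at most polynomial growth

Write $\|A\|_p=\tau(|A|^p)^{1/p}$. We use hypercontractivity for qubits [17] and for fermions [18]. For $p\ge2$, it states that $\|(p-1)^{-N/2}A\|_p\le\|A\|_2$. Consequently,

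$$A=P_kA\quad\Longrightarrow\quad\|A\|_p\le(p-1)^{k/2}\|A\|_2 .\tag{10}$$

Ref. [11] applies hypercontractivity to the physical noise of a reservoir. Here it serves only as an inequality for operators of small size.

**Lemma 4.** For all inputs, $\|\mathcal T_1\cdots\mathcal T_t\|\le Ct^C$.

*Proof.* Each $\mathcal R_k$ is a contraction for $p=\infty$. For $p=1$ its norm is at most $2^m$, because $\mathcal R_k^\dagger(\mathbb 1)$ is a positive operator on $I$ with normalized trace one. By interpolation, its norm for general $p$ is at most $2^{m/p}$. The unital channel $\tilde{\mathcal U}$ contracts every $p$-norm.

Take $p=t+1$ in (10). If $A=P_kA$, then its image $A'$ under at most $t$ steps $\mathcal R_i\tilde{\mathcal U}$ satisfies

$$\|A'\|_2\le\|A'\|_p\le2^mt^{k/2}\|A\|_2 .\tag{11}$$

Fix $M$ such that $\|\mathcal T_i(1-P_M)\|\le1/4$. Let $E_k$ be the Taylor polynomial of the exponential of degree $k$, and put

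$$K=e^{-\theta G}E_k(\theta G)P_M .$$

The coefficient of $x^j$ in $1-e^{-x}E_k(x)$ vanishes for $j\le k$, and otherwise has modulus at most $2^j/j!$. Lemma 1(iii) therefore gives $\|K-P_M\|\le2^{M-k}$. Fix $k$ such that $\|\mathcal T_i(1-K)\|\le1/2$.

Insert $1=K+(1-K)$ to the right of each factor, and sort the terms by their rightmost $K$. This gives

$$\|\mathcal T_1\cdots\mathcal T_t\|\le1+2\max_{j\le t}\|\mathcal T_1\cdots\mathcal T_jK\|.\tag{12}$$

For a unit vector $\phi$, we have $K\phi=e^{-\theta G}A$, where $A$ has size at most $M+km$ and norm at most $2^{M+1}$. Every later vector in its evolution has the form $\psi=e^{-\theta G}A'$, with $\|A'\|\le Ct^C$ by (11). Hence

$$\|\mathcal T_i\psi\|\le\tfrac14\|\psi\|+C\|P_Me^{-\theta G}\|\,\|A'\|\le\tfrac14\|\psi\|+Ct^C.$$

Iterating this inequality bounds the right-hand side of (12). ∎

### 2. Distant excitations decay

**Lemma 5.** There are constants $\ell$ and $r$ such that every product $\mathcal W=\mathcal T_1\cdots\mathcal T_\ell$ satisfies $\|Q_r\mathcal W\|\le1/8$. Here $Q_r$ projects onto strings that contain a site at distance greater than $r$ from $I$.

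*Proof.* Take two copies of the set of sites. Define an isometry $\iota_j$ into the doubled operator space by sending the sites within distance $j$ of $I$ to the first copy, and all other sites to the second. For fermions, $\iota_j$ is the second quantization of this map. With $\Pi^\perp=1-\Pi_V$ and $j\le r$,

$$\|Q_r\psi\|\le\|(1\otimes\Pi^\perp)\iota_j\psi\|.\tag{13}$$

Evolve the first copy by $\mathcal W$. Evolve the second, without inputs, by $\Gamma_0=\Gamma-\theta mN_I$, whose one-step propagator we call $\mathcal V_0$. By (9) and Lemma 4, the joint evolution $\mathcal W^{(2)}=\mathcal W\otimes\mathcal V_0^\ell$ satisfies

$$\|(1\otimes\Pi^\perp)\mathcal W^{(2)}\|\le C\ell^Ce^{-\gamma\ell\Delta t}\le1/16,\tag{14}$$

once $\ell$ is a sufficiently large constant. Fix this $\ell$. It remains to find, for each unit vector $\phi$, some $j\le r$ with $\|(\iota_j\mathcal W-\mathcal W^{(2)}\iota_j)\phi\|\le1/16$.

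Let $\phi(s)$ be the evolution of $\phi$ during the $\ell$ steps. Let $\omega(s)$ be the backward adjoint evolution of an arbitrary unit vector in the doubled space. Both have bounded norm. Integrating (9) over each step gives

$$\int\langle\phi,N\phi\rangle\,ds\le C,\qquad\int\langle\omega,N^{(2)}\omega\rangle\,ds\le C,\tag{15}$$

where $N^{(2)}$ is the total size in both copies. These constants do not depend on $r$.

We apply Duhamel's formula. A term $\Gamma_S$ that lies on one side of the cut at distance $j$ is intertwined exactly by $\iota_j$, because the other copy is empty on $S$. A term that crosses the cut leaves the defect

$$D_S=\iota_j\Gamma_S-(\Gamma_S\otimes1+1\otimes\Gamma_S)\iota_j .$$

It satisfies $\|D_S\|\le3\|\Gamma_S\|$, $D_S\Pi_S=0$ and $(\Pi_S\otimes\Pi_S)D_S=0$. By Cauchy–Schwarz and (15), the crossing terms contribute at most $C\sqrt{B_j}$, where

$$B_j=\int\sum_{S\text{ crossing }j}\|\Gamma_S\|\,\langle\phi,N_S\phi\rangle\,ds.$$

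A connected set $S$ crosses at most $|S|$ cuts, so $\sum_jB_j\le C$ by (15). Thus some $j\in[r/2,r]$ has $B_j\le C/r$. This choice does not depend on $\omega$.

In each $\mathcal S_k$, only terms with $|S|>j$ can fail to be intertwined. By Lemma 1(ii), they contribute at most $Ce^{-2j}$. The total defect is therefore at most $C(r^{-1/2}+e^{-r})$, which is below $1/16$ for large $r$. Combining this with (13) and (14) proves the lemma. ∎

Let $X_0$ be a constant that bounds the number of sites within distance $r$ of $I$. Every string of span greater than $X_0$ lies in the range of $Q_r$.

By Lemma 3, the analytic function $\mu\mapsto e^{\mu X}\mathcal We^{-\mu X}$ is bounded on $|\mu|\le\mu_0$. The Schwarz lemma gives a constant $\mu\in(0,\mu_0]$ at which it differs from $\mathcal W$ by at most $1/8$. Splitting according to whether $X\le X_0$, we obtain

$$\|e^{\mu X}\mathcal W\psi\|\le\tfrac14\|e^{\mu X}\psi\|+C\|\psi\|.\tag{16}$$

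### 3. The surrogate and its error

Let $\Lambda$ project onto $X\le L$. Group the steps into blocks of length $\ell$, starting from step 1. Absorb the fewer than $\ell$ remaining steps into $\phi_O$, and call the result $\phi_0$. By Lemma 3, $\|e^{\mu X}\phi_0\|\le C$.

Number the blocks in the order in which they act on $\phi_0$. The exact recursion is then $\phi_{i+1}=\mathcal W_i\phi_i$. The algorithm instead computes

$$\psi_{i+1}=\mathcal M_i\psi_i,\qquad\|\mathcal M_i-\Lambda\mathcal W_i\Lambda\|\le e^{-2\mu L},\qquad\|\psi_0-\Lambda\phi_0\|\le e^{-2\mu L},\tag{17}$$

entirely within the range of $\Lambda$. It returns the coefficient of $\mathbb 1$ in the last vector. Evaluating the same matrix product from the left processes the inputs in chronological order.

Let $w=\max_i\|e^{\mu X}\psi_i\|$. Lemma 3 gives $\|\psi_{i+1}-\mathcal W_i\psi_i\|\le Ce^{-\mu L}w$. Propagating these errors with Lemma 4 yields

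$$\|\psi_i-\phi_i\|\le Ct^Ce^{-\mu L}(1+w).\tag{18}$$

Lemma 4 also gives $\|\phi_i\|\le Ct^C$. Inserting both bounds into (16), we find

$$w\le(\tfrac14+e^{-\mu L})w+Ct^C(1+e^{-\mu L}w).$$

Choose $L=\lceil C'\log(t/\varepsilon)\rceil$ with $C'$ large. The total coefficient of $w$ on the right is then at most $1/2$, so $w\le Ct^C$. By (18), the algorithm returns $\tilde y_t$ to within $\varepsilon$.

### 4. Running time

We must compute $\Lambda\mathcal W\Lambda=\Lambda e^{-\theta G}\mathcal Ee^{\theta G}\Lambda$ to the accuracy in (17), where $\mathcal E$ is a product of $\ell$ steps $\mathcal R_k\tilde{\mathcal U}$. By Lemma 1(iii), both exponentials may be replaced by Taylor polynomials of degree $O(L)$. It then suffices to compute $\mathcal E$ on strings of span at most $L_1=O(L)$, to error $e^{-CL}$.

Compress the generator $i\mathcal L-\theta mN_F$ to the subspace $X\le L_2$, where $L_2\ge L_1$. The maps $\mathcal R_k$ commute with $X$ and need no truncation.

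By Lemma 2, conjugating the compressed generator by $e^{\nu X}$, with $0\le\nu\le1$, gives real part at most $C\nu X$. Put $\nu(s)=e^{-Cs}$, so that the term $\nu'X$ cancels this bound. The compressed evolution of a unit vector of span at most $L_1$ then satisfies
$$\|e^{\nu(s)X}A(s)\|\le Ce^{L_1}.$$

Throughout the block, $\nu(s)\ge c$. Only components with $X>L_2-m$ are affected by the compression, so Duhamel's formula bounds the error by $CL_2e^{L_1-cL_2}$. Hence some $L_2=O(L)$ suffices. The vector $\psi_0$ is computed in the same way.

All matrices have dimension at most $C^{L_2}=\mathrm{poly}(t/\varepsilon)$. They involve only sites within distance $O(L)$ of $I$. The compressed generators are piecewise constant with norm $O(L)$, so their exponentials can be computed in polynomial time.

### 5. Removing the damping on $F$

Put $d(v)=\operatorname{dist}(v,I)$, $\beta=e^2m$, and $W=1+\sum_{v\notin I}\beta^{d(v)}n_v$.

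For every $v\in S$, the commutator $[W,\mathcal L_S]$ has norm at most $C\beta^{d(v)}\|\mathcal L_S\|$. It is annihilated by $\Pi_S$ on both sides. Thus $i[W,\mathcal L]\le CW$. The maps $\mathcal R_k$ are bounded and commute with $W$.

Along the undamped evolution $A(s)$ of $O$, it follows that $\langle A,WA\rangle\le e^{Ct}$. There are at most $m^{d+1}$ sites at distance $d$ from $I$, so

$$\|N_FA\|\le\sum_{v\in F}\|n_vA\|\le\Big(\sum_{v\in F}\beta^{-d(v)}\Big)^{1/2}\langle A,WA\rangle^{1/2}\le e^{Ct-R}.$$

Here we assumed $R\ge1$, since the claim is trivial otherwise. Damped propagators over $t$ steps have norm at most $C^t$. By Duhamel's formula, the damped and undamped evolutions of $O$ therefore differ in norm by at most $e^{Ct-R}$. In particular,

$$|\langle O\rangle_t-\tilde y_t|\le e^{Ct-R}.\tag{19}$$

This completes the proof of Theorem 1. ∎

*Random product states.* For a product $\rho$ of independent Haar-random qubit states, $\mathbb E|\operatorname{Tr}\rho A|^2=\|3^{-N/2}A\|^2$. By (2) and Lemma 2, the flow $u\mapsto3^{-uN/2}e^{u\theta G}$, for $0\le u\le1$, has a generator with real part at most $(C\theta-\tfrac12\ln3)N$. For small $\theta$, this gives $\|3^{-N/2}e^{\theta G}\|\le1$.

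Let $\psi$ be the last vector in (17). The estimate $\operatorname{Tr}[\rho\,e^{\theta G}\psi]$ thus obeys (4) in root mean square. By Lemma 1(iii), it can be evaluated to the required mean-square accuracy in polynomial time.

### 6. Proof of Theorem 2

Strict hyperbolicity removes the last term of (9) on the subspace in which the evolution takes place. Choose $C_1$ to bound $\|\mathcal S_k\|$ and $\|\phi_O\|$, using Lemma 1(ii). On that subspace, $\|\mathcal T_k\Pi^\perp\|\le\lambda$.

Since $\mathcal T_k\mathbb 1=\mathbb 1$ and $\phi_O\perp\mathbb 1$,

$$\tilde y_t=\sum_{j=1}^t\big\langle\mathbb 1,\,(\mathcal T_{t-j+1}\Pi^\perp)\cdots(\mathcal T_t\Pi^\perp)\,\phi_O\big\rangle .$$

The $j$-th term depends only on the last $j$ inputs and has modulus at most $C_1\lambda^j$. Summing the geometric series and using (19) proves both claims. ∎

## Appendix C: Physical reservoir dynamics

### 1. Proof of Theorem 3

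First keep only the terms that meet $\Omega$. The formulas for left and right multiplication give

$$\tfrac12[\chi_{a_1}\cdots\chi_{a_4},\cdot\,]=\tfrac12\Big(\prod_{k=1}^4(c_{a_k}^\dagger+c_{a_k})-\prod_{k=1}^4(c_{a_k}^\dagger-c_{a_k})\Big)=D_a+D_a^\dagger .$$

Here $D_a$ collects the four monomials with exactly one creation operator. It is a partial isometry from $N_a=3$ onto $N_a=1$.

Put $D=\sum_aJ_aD_a$ and $G_0=i(D^\dagger-D)$. Then
$$i[G_0,D+D^\dagger]=2[D,D^\dagger].$$

For $v\in a$, write $D_a=\alpha_{av}c_v+c_v^\dagger\beta_{av}$. Both $\alpha_{av}$ and $\beta_{av}$ are odd partial isometries on the three modes $a\setminus v$. The first maps occupation 2 onto occupation 1, and the second maps occupation 3 onto occupation 0. Distinct terms share at most one mode. The anticommutation relations therefore give

$$[D,D^\dagger]=\sum_aJ_a^2\big(1_{N_a=1}-1_{N_a=3}\big)+\sum_v\sum_{\substack{a,b\ni v\\a\ne b}}J_aJ_b\big(\alpha_{av}\alpha_{bv}^\dagger-\beta_{bv}^\dagger\beta_{av}\big).\tag{20}$$

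Root each component of the forest at a mode. Every term then has one parent mode and three children. Let $k_a$ be the number of occupied children of $a$. Each mode is a child of at most one term, so $\sum_ak_a\le N$. We bound the three parts of (20) in turn.

*Diagonal part.* Since $N_a\le k_a+1$, checking the possible occupations gives $1_{N_a=1}-1_{N_a=3}\ge N_a-2k_a$. This part is therefore at least
$$\sum_v\Big(\sum_{a\ni v}J_a^2\Big)n_v-2N.$$

*The $\alpha$ terms.* Let $s_v$ and $p_v$ count the terms $a\ni v$ for which $a\setminus v$ has occupation 1 and 2, respectively. The sum at $v$ conserves both counts and vanishes when $p_v=0$.

Restoring the terms with $a=b$ makes this sum positive, and those terms add at most $s_v$. The sum is therefore at least $-s_v1_{p_v\ge1}$.

At most one term has $v$ as a child, so

$$\sum_vs_v1_{p_v\ge1}\le\sum_a1_{k_a=1}+\sum_vp_v=\sum_a\big(1_{k_a=1}+2\cdot1_{N_a=2}+3\cdot1_{N_a=3}\big)\le3\sum_ak_a\le3N.$$

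*The $\beta$ terms.* These contribute at least $-\sum_vB_v^\dagger B_v$, where $B_v=\sum_{a\ni v}J_a\beta_{av}$. For any $\sigma>0$, Cauchy–Schwarz gives

$$B_v^\dagger B_v\le(z+\sigma^{-1})\Big(\sum_{a:\ v\text{ parent}}\beta_{av}^\dagger\beta_{av}+\sigma\sum_{a:\ v\text{ child}}\beta_{av}^\dagger\beta_{av}\Big).$$

Now sum over $v$. A given term $a$ contributes $1_{k_a=3}\le k_a/3$ to the first sum and at most $k_a$ to the second. With $\sigma=(3z)^{-1/2}$, we obtain

$$\sum_vB_v^\dagger B_v\le(z+\sigma^{-1})(\tfrac13+\sigma)N=\big(1+\sqrt{z/3}\big)^2N.$$

Together with (6), these bounds give $[D,D^\dagger]\ge\delta N-CN_{V\setminus\Omega}$.

The omitted Hamiltonian terms lie in $V\setminus\Omega$. Their commutator with $G_0$ is a local sum supported in $F$, and is bounded in form by $CN_F$. Thus $G=G_0/(2\delta)$ satisfies (3) without the interface term.

If the idle mode $\chi_0$ is present, this argument gives $N-n_0$ in place of $N$. That is enough for (3), because $\chi_0$ belongs to $I$. On even strings $N-n_0\ge N/2$, so doubling $G$ gives strict hyperbolicity as well.

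Finally, $z>5+(1+\sqrt{z/3})^2$ for all $z\ge16$. ∎

### 2. Proof of Theorem 4

In the Heisenberg picture, one kick is $\mathcal Z\mathcal K$, where $\mathcal K$ is the transverse rotation and $\mathcal Z$ is the Ising layer. Let $N_\perp$ count the sites carrying Pauli $X$ or $Y$.

The rotation $\mathcal K$ commutes with every $n_v$. On the three traceless Pauli operators at $v$, the projection onto $Z$ and its rotated copy have a sum of norm $1+|\cos2b_v|$. Hence

$$N_\perp+\mathcal K^\dagger N_\perp\mathcal K\ge\zeta N.\tag{21}$$

The layer $\mathcal Z$ preserves the set $B$ of sites carrying $X$ or $Y$. Fix $B$, and consider a site $j\notin B$ with exactly one neighbour $v\in B$.

On this sector, the only gate containing $j$ that acts nontrivially is the gate on $vj$. It acts as $\mathcal Z_{vj}=\cos2J_{vj}+\mathcal J\sin2J_{vj}$, where $\mathcal JA=iZ_vZ_jA$. The map $\mathcal J$ is anti-Hermitian and unitary, and it exchanges $n_j=0$ with $n_j=1$. It follows that

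$$n_j+\mathcal Z^\dagger n_j\mathcal Z=1+\cos(2J_{vj})\,(2n_j-1)\mathcal Z_{vj}\ge\xi .$$

To count such sites $j$, root the forest on $\Omega$ and let $F_0=\{v:\operatorname{dist}(v,V\setminus\Omega)\le2\}$. Every site of $B\setminus F_0$ has at least $z-1$ children. Such a child $j$ fails to qualify only if $j\in B$ or $j$ has a child in $B$.

Charge the failure to $j$ if $j\in B$, and otherwise to one of its children in $B$. A site charged in the first way has its parent in $B$, and a site charged in the second way does not. No site is therefore charged twice, and at least $(z-2)|B|-z|B\cap F_0|$ sites qualify.

Each site of $B$ contributes 2 to $N+\mathcal Z^\dagger N\mathcal Z$. With $\kappa=1+(z-2)\xi/2$, we conclude that

$$N+\mathcal Z^\dagger N\mathcal Z\ge2\kappa N_\perp-zN_{F_0}.\tag{22}$$

Put $G_0=N-\kappa N_\perp$. Equations (21) and (22) give

$$E:=(\mathcal Z\mathcal K)^\dagger G_0\,\mathcal Z\mathcal K-G_0\ge(\kappa\zeta-2)N-zN_{F_0},$$

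and $\kappa\zeta>2$ by (8).

Let $\mathcal U(s)$, for $0\le s\le1$, be the evolution during this kick. Define
$$G(s)=\mathcal U(s)(G_0+sE)\,\mathcal U(s)^\dagger .$$
Then $G(0)=G(1)=G_0$, so the definitions for consecutive kicks join continuously. Moreover, $\dot G=\mathcal U(s)E\,\mathcal U(s)^\dagger$.

Conjugation by $\mathcal U(s)$ or its inverse enlarges supports by distance at most one. Thus $G$ and $\partial_sG$ are local sums with bounded strength and bounded set sizes. For the same reason,

$$\mathcal U(s)N\,\mathcal U(s)^\dagger\ge\frac N{z+1},\qquad\mathcal U(s)N_{F_0}\,\mathcal U(s)^\dagger\le(z+1)N_F.$$

Rescaling $G$ proves strict hyperbolicity. ∎

### 3. Proof of Proposition 1

A perturbation $\mathcal L'$ changes $\dot G$ by the local sum $i[G,\mathcal L']$. For small $c(m)$, this sum has strength at most $1/2$. By (2), $2G$ then satisfies the required inequality with constant $2m$.

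If $\mathcal L'$ is instead bounded and supported in $I$, then $i[G,\mathcal L']$ is supported in the $m$-neighbourhood $I'$ of $I$. It is therefore at least $-CN_{I'}$. The contribution of idle sites to $N$ is absorbed by the same term. ∎
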